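# Limits to Describing Stepped Wedge Designs by Sequence Proportions When Cluster Sizes Are Unequal

Claude

*Autonomous unpublished manuscript*

## Abstract

Matthews (2020) described efficient stepped wedge designs for unequal clusters by two sets of proportions: those of the individuals and of the clusters on each sequence. This paper determines how much such a description can achieve. In the Hussey–Hughes model, with no limit on the cluster sizes or the number of periods, no choice of these proportions can guarantee more than 50% efficiency among cluster-balanced designs. With three or more sequences, equal proportions of individuals always guarantee 46.9%.

For covariance matrices of the form $G+H/N_i$, which include autocorrelated errors, and sizes $N_i$ in a given range, the largest variance ratio between allocations with the same proportions is found exactly. So is the smallest such ratio achievable with any $m$ additive summaries of the sizes. The best two summaries reduce the ratio to its square root, and further summaries bring it to one at a geometric rate. With four or more sequences and an unspecified intra-class correlation, this rate cannot be improved even for balanced designs in the Hussey–Hughes model. The lower bounds on variance ratios treat the sizes and numbers of clusters as real numbers, whereas the 50% bound uses whole clusters.

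**Key words:** *Cluster randomized trial; Effective sample size; Minimax approximation; Optimal design; Stepped wedge design.*

## 1 Introduction

A stepped wedge design (SWD) with $T$ periods has $S=T-1$ sequences, and a cluster on sequence $\ell$ receives the new treatment in the last $\ell$ periods. For equal clusters and the model of Hussey and Hughes (2007), the variance of the estimated treatment effect $\widehat\theta$ depends on the allocation only through the proportion of clusters on each sequence. The best proportions were found by Lawrie et al. (2015); see also Girling and Hemming (2016).

When sizes differ, it also matters which clusters go where. Girling (2018) treated designs with the same distribution of sizes on every sequence, and Martin et al. (2019) simulated random allocations. Harrison et al. (2020) gave the variance for a specified allocation, with algorithms for finding the extremes of power.

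Matthews (2020) sought a more compact description. He approximated the variance using only the vector $P$ of proportions of individuals on the sequences and the vector $K$ of proportions of clusters. He then optimized $P$, with particular attention to *cluster-balanced* designs, in which $K$ is uniform. The approximation was excellent for a trial of renal replacement therapy (RRT), with sizes from 2 to 6, and a trial of expedited partner therapy (EPT), with sizes from 91 to 1918. He doubted that the approach would extend to autocorrelated errors, and suggested looking for a similar description that covers more models.

The present paper asks what can be guaranteed from $P$ and $K$, and how much more could be guaranteed from any other short list of sequence totals. The second question is shown to reduce to approximating the kernel $1/(x+h)$ in relative error. That scalar problem was solved by Moussa (2020) using Zolotarev's rational functions; see also Oseledets (2007). The reduction, its consequences for trials, and the bounds for balanced designs appear to be new.

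Section 2 gives two expressions for the variance. Section 3 bounds the efficiency that proportions can guarantee, and Section 4 finds the best summaries of an allocation. Section 5 contains numerical results, Section 6 considers their use, and Section 7 is a discussion. Proofs are in the Appendices.

## 2 Expressions for the variance of $\widehat\theta$

### 2.1 Variance in terms of effective sample sizes

Cluster $i$ supplies $N_i$ individuals per period, and $N=\sum N_i$. If the cluster is on sequence $\ell$, its vector of period means has expectation $\beta+\theta D_\ell$, where $\beta$ contains the period effects and $D_\ell$ indicates treatment. Clusters are independent, and the vector has dispersion matrix $V(N_i)$, where
$$V(x)=G+x^{-1}H. \tag{1}$$
Here $G$ and $H$ are any non-negative definite matrices with $G+H$ positive definite.

The Hussey–Hughes model has $G=\tau^21_T1_T^{\top}$ and $H=\sigma^2I_T$. The exponential decay model of Kasza et al. (2019) has $G_{jj'}=\tau^2\varrho^{|j-j'|}$, $0<\varrho<1$, with the same $H$. The usual nested exchangeable and closed-cohort models also have the form (1).

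The precision of the generalized least squares estimator under an allocation $d$ is
$$\mathcal I(d)=\operatorname{var}(\widehat\theta)^{-1}=\min_\beta\sum_\ell\sum_{i\in\ell}(D_\ell-\beta)^{\top}V(N_i)^{-1}(D_\ell-\beta), \tag{2}$$
where $i\in\ell$ means that cluster $i$ is on sequence $\ell$. Let
$$e_t(x)=\frac{x}{1+(x-1)t},\qquad 0\le t\le1,$$
be the effective sample size of a cluster of size $x$ when the intra-class correlation (ICC) is $t$. Appendix A shows that every model (1) satisfies
$$V(x)^{-1}=\sum_{j=1}^Te_{\rho_j}(x)f_jf_j^{\top} \tag{3}$$
for vectors $f_j$ and numbers $\rho_j\in[0,1]$ that do not depend on $x$. An allocation therefore matters only through the total effective sample sizes of its sequences. As $e_0(x)=x$ and $e_1(x)=1$, the vectors $P$ and $K$ record these totals at the two extreme ICCs.

### 2.2 The Hussey–Hughes model

Put $\lambda=\sigma^2/\tau^2$, $z_\ell=\ell-\frac12(S+1)$ and $g(x)=\lambda/(\lambda+Tx)$. Choose an individual at random. Let $z$ be the value of $z_\ell$ for that individual's sequence, and let $g$ be the value of $g(N_i)$ for that individual's cluster. If $z'$ is an independent copy of $z$, then
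$$\mathcal J(d)=\frac{\sigma^2\mathcal I(d)}{N}=\tfrac12\mathsf E|z-z'|-\frac{\operatorname{var}(z)}T+\frac1T\min_c\mathsf E\{g\,(z-c)^2\}. \tag{4}$$
This is a rearrangement of the exact formula in Matthews (2020), and is derived in Appendix A. The first two terms depend only on $P$. The last is not determined by $P$ and $K$.

## 3 The efficiency guaranteed by $P$ and $K$

A recommendation expressed through $P$ and $K$ treats all allocations with those proportions alike. Its guarantee is thus the efficiency of the worst of them.

**Result 1.** *Assume the Hussey–Hughes model.*

*(i) For every $\epsilon>0$ there are a number of sequences, an ICC and a list of integer cluster sizes with the following property. For every cluster-balanced allocation of whole clusters there is one with exactly the same $P$ and $K$ whose precision is less than $\frac12+\epsilon$ times that of the best cluster-balanced allocation.*

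*(ii) Let $S\ge3$, with any cluster sizes and any ICC. Every allocation with $P=S^{-1}1_S$ has precision at least $c_0$ times that of any other allocation of the same clusters. Here $c_0=0.469\ldots$ is the real root of $3c^3+c^2+c=1$.*

The proof is in Appendix B. Part (i) covers every attainable $P$, including one chosen with full knowledge of the sizes and the ICC. No refinement of the formula for the optimal proportions can therefore guarantee more than 50% efficiency. Part (ii) shows that equal proportions, when they can be attained, already come close to this limit.

The example in (i) has many periods and widely differing sizes. The next section takes account of the range of the sizes.

## 4 Optimal summaries of an allocation

### 4.1 The ambiguity of a set of summaries

Suppose that all sizes lie in $[a,b]$, where $a>0$, and put $\kappa=b/a>1$. As in approximate design theory, an allocation now assigns to each sequence a finitely supported non-negative measure on $[a,b]$, which counts its clusters of each size. Sizes and counts may be real numbers, so upper bounds apply in particular to actual trials.

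A *summary* is any real function of cluster size. Summaries $\phi=(\phi_1,\ldots,\phi_m)$ give $m$ totals $\sum_{i\in\ell}\phi_k(N_i)$ for each sequence. For given clusters, knowing $P$ and $K$ is the same as knowing the totals for $\phi=(x,1)$.

Define the *ambiguity* $\mathcal A(\phi)$ to be the least constant, possibly infinite, such that
$$\mathcal I(d)\le\mathcal A(\phi)\,\mathcal I(d')$$
for every $T\ge3$, every model (1), and all allocations $d,d'$ of the same clusters that have the same totals.

Appendix A shows that $\mathcal A(\phi)$ is unchanged if only Hussey–Hughes models are admitted, with $T$ and the ICC arbitrary. It is also unchanged if only exponential decay models are admitted, with any one fixed $T\ge3$. Results 2 and 3 are consequently sharp within either of these families.

### 4.2 Proportions of individuals and clusters

**Result 2.** *The ambiguity of $P$ and $K$ is*
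$$\mathcal A_{PK}=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}. \tag{5}$$

The proof, in Appendix C, also gives an approximation based on $P$ and $K$ that is valid for autocorrelated errors. Replace the clusters on each sequence by a mixture of sizes $a$ and $b$ with the same numbers of clusters and individuals. The resulting precision $\mathcal I_0$ satisfies $\mathcal I_0\le\mathcal I\le\mathcal A_{PK}\mathcal I_0$ in every model (1).

### 4.3 The best $m$ summaries

Let $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ and $\operatorname{sc}=\operatorname{sn}/\operatorname{cn}$ be the Jacobian elliptic functions of modulus $(1-1/\kappa)^{1/2}$. Write $L,L'$ for their quarter-periods and $q=\exp(-\pi L'/L)$ for the nome. Define
$$A_m=\prod_{j=1,3,5,\ldots}\left(\frac{1+q^{jm}}{1-q^{jm}}\right)^4,\qquad Z_m=\frac{A_m-1}{A_m+1}. \tag{6}$$
For $k=1,\ldots,m$ put
$$u_k=\frac{(2k-1)L}{2m},\qquad h_k=a\operatorname{sc}^2u_k,\qquad t_k=\frac1{1+h_k},\qquad \xi_k=\frac a{\operatorname{dn}^2u_k}. \tag{7}$$

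**Result 3.** *Any $m$ summaries have ambiguity at least $A_m$. Equality holds for the effective sample sizes $e_{t_1},\ldots,e_{t_m}$. In particular*
$$A_1=\sqrt\kappa,\qquad A_2=\sqrt{\mathcal A_{PK}},\qquad A_m=1+8q^m+O(q^{2m}).$$

Thus two sets of proportions can improve on $P$ and $K$ by exactly a square root.

The optimal summaries come with an explicit approximation. Let
$$w_k(x)=\frac x{\xi_k}\prod_{j=1}^m\frac{\xi_k+h_j}{x+h_j}\prod_{j\ne k}\frac{x-\xi_j}{\xi_k-\xi_j}.$$
These functions span the same space as the $e_{t_k}$, so their totals are determined by the optimal totals. Let $\widetilde{\mathcal I}$ be (2) evaluated as though sequence $\ell$ contained $\sum_{i\in\ell}w_k(N_i)$ clusters of size $\xi_k$, for $k=1,\ldots,m$; these numbers may be negative. Then for every allocation and every model (1),
$$(1-Z_m)\,\mathcal I\le\widetilde{\mathcal I}\le(1+Z_m)\,\mathcal I. \tag{8}$$

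No formula based on $m$ summaries has a smaller worst-case relative error, even if it also uses $G$, $H$ and the full list of sizes. Indeed a relative error of at most $\eta<1$ implies $\mathcal A(\phi)\le(1+\eta)/(1-\eta)$, and hence $\eta\ge Z_m$.

Tailoring the summaries to a known model does not help in the worst case. For each $T\ge m+3$ there is a single model (1), with period-specific ICCs, in which any $m$ summaries have ambiguity at least $A_m$. These statements are proved in Appendix C.

### 4.4 Balanced designs

The extreme cases for Results 2 and 3 are very unbalanced. It might therefore be hoped that far fewer summaries suffice for the balanced designs usual in practice.

**Result 4.** *Let $S\ge4$ and take any $m$ summaries that include $x$ and $1$. There are two allocations of the same clusters, in both of which all $S$ sequences have identical totals, whose variances differ by a factor of at least*
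$$1+\frac{Z_m}{5(1+\pi^{-1}\log\kappa)(2+\log m)} \tag{9}$$
*in some Hussey–Hughes model. There is also such a pair with a factor of at least $1+\frac25Z_m$ in some exponential decay model.*

The proof is in Appendix D. These allocations have $P=K=S^{-1}1_S$.

Fix $\kappa$ and $S\ge4$, and consider how many summaries, including $P$ and $K$, are needed to determine the variance within a factor $1+\epsilon$. Since $Z_m\sim4q^m$, Results 3 and 4 show that the number is
$$\{1+o(1)\}\frac{\log(1/\epsilon)}{\log(1/q)}\qquad\text{as }\epsilon\to0.$$
This holds whether the summaries must serve all designs and all models (1), or only designs with $P=K=S^{-1}1_S$ under the Hussey–Hughes model with unspecified ICC.

## 5 Some numerical results

A small example shows the ambiguity with whole clusters. Take the Hussey–Hughes model with $S=4$ and $\lambda=100$. Two sequences each receive six clusters of size 20. The other two each receive five clusters of size 5 and one of size 95. Every sequence has six clusters and 120 individuals, and the mean of $g$ over its individuals is $1/2$ or $7/23$ respectively.

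If the equal clusters are on the outer sequences, (4) gives
$$\mathcal J=\tfrac38+\tfrac9{40}\cdot\tfrac12+\tfrac1{40}\cdot\tfrac7{23}=0.495.$$
If they are on the inner sequences, $\mathcal J=0.456$. The variances differ by 8.6% although $P$ and $K$ are uniform in both designs.

Table 1 gives the worst cases for the ranges of sizes in the RRT and EPT trials, and for a wider range.

**Table 1.** Largest variance ratio between allocations with the same totals.

| Range of sizes | $P$ and $K$ | Best two | Best three | Best four |
|---|---|---|---|---|
| 2 to 6 (RRT) | 1.077 | 1.038 | 1.003 | 1.0002 |
| 91 to 1918 (EPT) | 1.702 | 1.305 | 1.050 | 1.009 |
| $\kappa=100$ | 3.025 | 1.739 | 1.155 | 1.039 |

For the EPT range, the best two summaries are the effective sample sizes at ICCs of about 0.017 and 0.00034. The best four use ICCs of about 0.072, 0.0059, 0.00096 and 0.000073. With these four the error in (8) is below 0.45% for every allocation and every model (1).

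## 6 Some practical considerations

If the sizes and the dispersion matrices are known, (2) can be computed directly. In the Hussey–Hughes model with known ICC, the totals of $x$ and $xg(x)$ determine (4) exactly. The loss in Result 1 is then avoided by recording the second of these in place of $K$.

The summaries in Result 3 are most useful when the correlation structure is uncertain, because they depend only on $a$ and $b$. Suppose that an allocation makes each of the $m$ totals equal across sequences. Its variance is then within a factor $A_m$ of that of the fully stratified design, which has the same measure of sizes on every sequence. This holds for all models (1) at once. The totals are therefore natural variables on which to constrain a randomization.

If candidate allocations are screened using $\widetilde{\mathcal I}$, then (8) also gives an efficiency guarantee. An allocation that attains a fraction $\eta$ of the largest $\widetilde{\mathcal I}$ has true efficiency at least $\eta/A_m$ among the candidates.

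## 7 Discussion

These worst cases do not conflict with the accuracy that Matthews (2020) observed for two particular lists of sizes. They show that no formula in $P$ and $K$ can guarantee such accuracy. His use of a few sets of proportions does extend to autocorrelated errors, and is most accurate in the worst case when the proportions are those of the effective sample sizes in (7).

The proof of (8) bounds each matrix $V(N_i)^{-1}$ from both sides. The upper bounds therefore hold for any estimable contrast, provided that a cluster's design matrix depends only on its sequence. This includes treatment effects that vary with exposure time.

The gap between 46.9% and 50% in Result 1 remains open, and the constants in Result 4 are not claimed to be sharp. Cluster sizes that change between periods are not covered.

## References

DLMF. *NIST Digital Library of Mathematical Functions*, Chapters 19, 20 and 22.

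Girling, A. J. (2018). Relative efficiency of unequal cluster sizes in stepped wedge and other trial designs under longitudinal or cross-sectional sampling. *Statistics in Medicine* **37**, 4652–4664.

Girling, A. J. and Hemming, K. (2016). Statistical efficiency and optimal design for stepped cluster studies under linear mixed effects models. *Statistics in Medicine* **35**, 2149–2166.

Harrison, L. J., Chen, T. and Wang, R. (2020). Power calculation for cross-sectional stepped wedge cluster randomized trials with variable cluster sizes. *Biometrics* **76**, 951–962.

Hussey, M. A. and Hughes, J. P. (2007). Design and analysis of stepped wedge cluster randomized trials. *Contemporary Clinical Trials* **28**, 182–191.

Kasza, J., Hemming, K., Hooper, R., Matthews, J. N. S. and Forbes, A. B. (2019). Impact of non-uniform correlation structure on sample size and power in multiple-period cluster randomised trials. *Statistical Methods in Medical Research* **28**, 703–716.

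Lawrie, J., Carlin, J. B. and Forbes, A. B. (2015). Optimal stepped wedge designs. *Statistics and Probability Letters* **99**, 210–214.

Martin, J. T., Hemming, K. and Girling, A. (2019). The impact of varying cluster size in cross-sectional stepped-wedge cluster randomised trials. *BMC Medical Research Methodology* **19**, 123.

Matthews, J. N. S. (2020). Highly efficient stepped wedge designs for clusters of unequal size. *Biometrics* **76**, 1167–1176. arXiv:1811.05359.

Moussa, J. E. (2020). Minimax separation of the Cauchy kernel. *SIAM Journal on Numerical Analysis* **58**. arXiv:1909.06911.

Oseledets, I. V. (2007). Lower bounds for separable approximations of the Hilbert kernel. *Sbornik: Mathematics* **198**, 425–432.

Rohn, J. (1989). Systems of linear interval equations. *Linear Algebra and its Applications* **126**, 39–78.

## Appendices

Throughout, $\mu(f)$ denotes $\int f\,d\mu$.

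## Appendix A: evaluating the precision and the ambiguity

### Derivation of (3) and (4)

Choose a matrix $F$ with $F^{\top}(G+H)F=I_T$ and $F^{\top}GF=\operatorname{diag}(\rho_j)$. Then $F^{\top}HF=\operatorname{diag}(1-\rho_j)$, so $0\le\rho_j\le1$. Inverting $F^{\top}V(x)F$ gives (3), with $f_j$ the columns of $F$.

In the Hussey–Hughes model, with $\Pi=T^{-1}1_T1_T^{\top}$,
$$\sigma^2V(x)^{-1}=x(I_T-\Pi)+xg(x)\Pi. \tag{A-1}$$
The minimization in (2) separates over the ranges of $I_T-\Pi$ and $\Pi$. The first part is a weighted sum of squares about a mean. It gives the first two terms of (4), because
$$\|(I_T-\Pi)(D_\ell-D_{\ell'})\|^2=|\ell-\ell'|-(\ell-\ell')^2/T.$$
The second part gives the last term, because $1_T^{\top}D_\ell=\ell$.

### Reduction to a single sequence

**Lemma.** *The ambiguity $\mathcal A(\phi)$ is the least constant $A$ such that*
$$\mu(e_t)\le A\,\nu(e_t) \tag{A-2}$$
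*for all $t\in[0,1]$ and all finitely supported non-negative measures $\mu,\nu$ on $[a,b]$ with $\mu(\phi)=\nu(\phi)$. The same is true under either restriction on the models in Section 4.1.*

*Proof.* If (A-2) holds, substitute (3) into (2) and compare the two allocations term by term for each $\beta$. Minimizing over $\beta$ gives $\mathcal I(d)\le A\,\mathcal I(d')$.

Conversely, suppose that $\mathcal I(d)\le A\,\mathcal I(d')$ for all admissible pairs, and take $\mu,\nu$ as stated. Let $d$ put $\mu$ on sequence 1, and put $\nu$ together with $n$ further clusters of size $a$ on sequence $S$. Let $d'$ exchange $\mu$ and $\nu$. The two allocations have the same clusters and the same totals.

The $f_j$ form a basis, so (2) can be minimized separately in each $f_j^{\top}\beta$. With $\delta=D_1-D_S$, this gives
$$\mathcal I(d)=\sum_j(f_j^{\top}\delta)^2\,\frac{\mu(e_{\rho_j})\{\nu(e_{\rho_j})+ne_{\rho_j}(a)\}}{\mu(e_{\rho_j})+\nu(e_{\rho_j})+ne_{\rho_j}(a)}.$$
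Letting $n\to\infty$ in this and in the corresponding expression for $d'$ yields
$$\mu(\delta^{\top}V^{-1}\delta)\le A\,\nu(\delta^{\top}V^{-1}\delta). \tag{A-3}$$

Fix $t\in(0,1)$. In the Hussey–Hughes model with $\lambda=T(1-t)/t$, (A-1) shows that $\delta^{\top}V(x)^{-1}\delta$ is proportional to $(1-t)e_t(x)+2x/(T-2)$. Letting $T\to\infty$ gives (A-2).

In the exponential decay model with $\tau^2=t$ and $\sigma^2=1-t$, we have $V(x)^{-1}\to e_t(x)I_T$ as $\varrho\to0$. This gives (A-2) for any fixed $T\ge3$. In both families, the cases $t=0,1$ follow by continuity. ∎

## Appendix B: proof of Result 1

### A preliminary inequality

Let $X$ take values in $[0,1]$, and write it as a non-decreasing function of a uniform variable $U$ on $(0,1)$. For an independent copy $X'$, we have $\frac12\mathsf E|X-X'|=\mathsf E\{(2U-1)X\}$. Hence
$$\Gamma(X):=\tfrac12\mathsf E|X-X'|-\operatorname{var}(X)=\tfrac1{12}-\operatorname{var}(X-U). \tag{A-4}$$

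Suppose that $X$ is confined to an interval of length $w\le1$. Then $\operatorname{var}(X-U)$ is at least the mean squared distance from $U$ to some interval of length $w$. This is smallest for the centred interval, so
$$\Gamma(X)\le\{1-(1-w)^3\}/12.$$

Let $X_0$ and $X_1$ have the distributions of $X$ given $U<\frac12$ and $U>\frac12$. The lengths of their ranges sum to at most one, so convexity gives $\Gamma(X_0)+\Gamma(X_1)\le\frac7{48}$. Write $v_0,v_1$ for their variances and $\Delta=\mathsf EX_1-\mathsf EX_0$. Conditioning on the halves,
$$\tfrac12\mathsf E|X-X'|=\tfrac14\{\Gamma(X_0)+v_0+\Gamma(X_1)+v_1+\Delta\},\qquad \operatorname{var}(X)=\tfrac12(v_0+v_1)+\tfrac14\Delta^2.$$
Therefore
$$\Gamma(X)+\tfrac14(v_0+v_1)=\tfrac14\{\Delta-\Delta^2+\Gamma(X_0)+\Gamma(X_1)\}\le\tfrac14\left(\tfrac14+\tfrac7{48}\right)=\tfrac{19}{192}. \tag{A-5}$$

### The example for part (i)

Let $S$ be a multiple of 4 and let $M$ be a large integer. Take $\lambda=TM^3$ and the following clusters:

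- $S^2$ large clusters of size $1+M^4$;
- $S^2M^2$ medium clusters of size $1+M^2$;
- $(S-1)S^2(1+M^2)$ clusters of size 1.

Every placement of the large and medium clusters can be completed with clusters of size 1 so that each sequence has $S^2(1+M^2)$ clusters. In such an allocation, let $j_\ell$ be the number of medium clusters on sequence $\ell$ plus $M^2$ times the number of large ones. The sequence then has $S^2(1+M^2)+M^2j_\ell$ individuals. Thus the $j_\ell$ determine $P$, and $\sum j_\ell=2S^2M^2$.

Let $X=\ell/T$ for a randomly chosen individual. Equation (4) becomes
$$\mathcal J/T=\Gamma(X)+\min_c\mathsf E\{g\,(X-c)^2\}. \tag{A-6}$$
For fixed $S$, this may be evaluated as though large, medium and unit clusters had relative weights $M^2$, 1 and 0, with $g=0$ for large clusters and $g=1$ for medium ones. Since $X$ and $g$ lie in $[0,1]$, the error tends to zero as $M\to\infty$, uniformly over allocations. With these weights the medium clusters have total probability $\frac12$.

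*An efficient allocation.* Spread the large clusters equally over the middle $S/2$ sequences, and divide the medium clusters equally between sequences 1 and $S$. Let $M\to\infty$ and then $S\to\infty$. In the limit $X=0$ for $U<\frac14$, $X=U$ for $\frac14<U<\frac34$, and $X=1$ for $U>\frac34$. By (A-4) and (A-6),
$$\mathcal J/T\to\tfrac1{12}-\tfrac1{96}+\tfrac18=\tfrac{19}{96}.$$

*An inefficient allocation with any prescribed $P$.* Take the $j_\ell$ from any cluster-balanced allocation. Visit the sequences in increasing order, placing $\lfloor j_\ell/M^2\rfloor$ large clusters on sequence $\ell$ until the supply is exhausted. It is exhausted because these integers sum to at least $2S^2-S$. Make up each $j_\ell$ with medium clusters, and complete with clusters of size 1. This preserves $P$ and $K$ exactly.

Each sequence before the last one to receive a large cluster has fewer than $M^2$ medium clusters. These have total probability below $1/(2S)$. The remaining medium clusters occupy an upper tail of the distribution of $X$, which lies within its upper half. Taking $c=\mathsf EX_1$ in (A-6) gives
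$$\mathcal J/T\le\Gamma(X)+\tfrac12v_1+\tfrac1{2S}+o(1).$$
Visiting the sequences in decreasing order gives the same bound with $v_0$ in place of $v_1$. By (A-5), one of the two allocations has
$$\mathcal J/T\le\tfrac{19}{192}+\tfrac1{2S}+o(1).$$
As $\frac{19}{192}$ is half of $\frac{19}{96}$, part (i) follows on choosing first $S$ and then $M$ large enough.

### The guarantee in part (ii)

Write $g=\int_0^1 1\{g>y\}\,dy$ and $p_y=\Pr(g>y)$. The $p_y$ do not depend on the allocation.

Suppose first that $P$ is uniform. The first two terms of (4) then sum to $(S+1-2/S)/12$. Adding an independent uniform variable on $(-\frac12,\frac12)$ to $z$ produces a variable of density $1/S$. On an event $B$ of probability $p$, its second moment about any $c$ is at least that of the centred interval of length $Sp$. Hence
$$\mathsf E\{1_B(z-c)^2\}+p/12\ge S^2p^3/12.$$
Apply this to $B=\{g>y\}$. Since $S^2/T\ge S-1$, and $2/S+1/T\le1$ for $S\ge3$,
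$$12\mathcal J\ge1+(S-1)\int_0^1(1+p_y^3)\,dy. \tag{A-7}$$

Now consider any allocation. By (2), precision is concave in the numbers of clusters of each size on each sequence. By (4), it is unchanged when the order of the sequences is reversed. For an upper bound we may therefore average the allocation with its reversal, so that $\mathsf Ez=\mathsf E(gz)=0$.

Write $z$ as a non-decreasing function of a uniform $U$, and put $R=|2U-1|$, which is also uniform. Then (4) gives
$$\mathcal J\le\int_0^1\mathsf E\left[R|z|-1\{g\le y\}\,z^2/T\right]dy.$$
The expression in square brackets is at most $TR^2/4$ when $g\le y$, and at most $(S-1)R/2$ otherwise. In both cases it is at most
$$\tfrac14TR^2+(S-1)\,1\{g>y\}\left(\tfrac12R-\tfrac14R^2\right).$$
The last factor increases with $R$, so the expectation is largest when $\{g>y\}=\{R>1-p_y\}$. Consequently
$$12\mathcal J\le2+(S-1)\int_0^1(1+3p_y-p_y^3)\,dy. \tag{A-8}$$

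For $0<c<1$, the minimum over $p\ge0$ of $1+p^3-c(1+3p-p^3)$ is $1-c-2c\sqrt{c/(1+c)}$. This vanishes at $c=c_0$. Since also $2c_0<1$, comparing (A-7) with (A-8) proves part (ii). ∎

## Appendix C: proofs of Results 2 and 3

For $t>0$ put $h=(1-t)/t$, so that $e_t(x)=(1+h)x/(x+h)$. The value $t=0$ corresponds to $h=\infty$.

### The ambiguity of $P$ and $K$

The argument is of Kantorovich type. The function $x/(x+h)$ is concave. Its mean under a distribution on $[a,b]$ with mean $\bar x$ therefore lies between
$$\frac{ab+h\bar x}{(a+h)(b+h)}\qquad\text{and}\qquad\frac{\bar x}{\bar x+h}.$$
The lower value is attained by a distribution on $\{a,b\}$, and the upper by a point mass. Their ratio is
$$\frac{(a+h)(b+h)}{ab+h^2+h(\bar x+ab/\bar x)}\le\frac{(a+h)(b+h)}{(h+\sqrt{ab})^2}=1+\frac{h(\sqrt b-\sqrt a)^2}{(h+\sqrt{ab})^2}\le\frac{(\sqrt a+\sqrt b)^2}{4\sqrt{ab}}.$$
Equality holds at $\bar x=h=\sqrt{ab}$, and for $t=0$ the ratio is one. The Lemma now gives (5). The same bounds, inserted in (2) and (3), give the statement about $\mathcal I_0$. ∎

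### Zolotarev's function

The following construction is classical, and the elliptic identities used are in DLMF, Chapters 20 and 22.

The complementary modulus belonging to a nome $Q$ is $\prod_{j\text{ odd}}\{(1-Q^j)/(1+Q^j)\}^4$. Thus $1/A_m$ is the complementary modulus for the nome $q^m$, and $A_1=\sqrt\kappa$. Landen's transformation shows that $A_2=(1+A_1)/(2\sqrt{A_1})=\sqrt{\mathcal A_{PK}}$, and that $Z=Z_m$ is the modulus with nome $q^{2m}$.

Let $L_1,L_1'$ be the quarter-periods for modulus $Z$. Put
$$\gamma=2mL_1/L=L_1'/L',\qquad\psi(u)=Z\operatorname{cd}(\gamma u,Z),$$
where $\operatorname{cd}=\operatorname{cn}/\operatorname{dn}$. For the periods $2L$ and $2\mathrm iL'$, the functions $\psi$ and $\operatorname{sc}^2$ are even elliptic functions of orders $2m$ and 2. There is therefore a rational function $r$ of degree $m$ satisfying the first of the identities
$$1/r(-a\operatorname{sc}^2u)=Z\operatorname{cd}(\gamma u,Z),\qquad r(a/\operatorname{dn}^2u)=\operatorname{cd}(\gamma u,Z). \tag{A-9}$$
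The second follows on replacing $u$ by $u+\mathrm iL'$, because $\operatorname{sc}(u+\mathrm iL')=\mathrm i/\operatorname{dn}u$ and $\operatorname{cd}(v+\mathrm iL_1',Z)=1/\{Z\operatorname{cd}(v,Z)\}$.

As $u$ runs from 0 to $L$, $a\operatorname{sc}^2u$ increases from 0 to $\infty$ and $a/\operatorname{dn}^2u$ increases from $a$ to $b$. Write $\zeta(t)=1/r(-h)$. Then (A-9) gives three properties.

1. The poles of $r$ are the $-h_k$ and its zeros are the $\xi_k$, and all are simple.
2. On $[a,b]$, $|r|\le1$. At $x_i=a/\operatorname{dn}^2(iL/m)$, $i=0,\ldots,m$, we have $r(x_i)=(-1)^i$.
3. On $[0,1]$, $|\zeta|\le Z$. There are points $1=t_0^*>\cdots>t_m^*=0$ with $\zeta(t_j^*)=(-1)^jZ$.

### The upper bound

Let $\omega(x)=\prod_k(x+h_k)$. The span $\mathcal S$ of the $e_{t_k}$ consists of $x/\omega(x)$ times the polynomials of degree less than $m$. Define
$$\tilde e_t(x)=e_t(x)\{1-\zeta(t)r(x)\}. \tag{A-10}$$
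The factor in braces vanishes at $x=-h$, or at infinity if $t=0$. Hence $\tilde e_t\in\mathcal S$.

The function $\tilde e_t$ agrees with $e_t$ at each $\xi_k$, so Lagrange interpolation gives $\tilde e_t(x)=\sum_kw_k(x)e_t(\xi_k)$. Properties 2 and 3 give $|\tilde e_t/e_t-1|\le Z$ on $[a,b]$. By (3), in the ordering of non-negative definite matrices,
$$(1-Z)V(x)^{-1}\preceq\sum_kw_k(x)V(\xi_k)^{-1}\preceq(1+Z)V(x)^{-1}.$$
Substitution in (2) proves (8). Allocations with the same totals have the same $\widetilde{\mathcal I}$, so the ambiguity is at most $(1+Z)/(1-Z)=A_m$.

### The lower bound

This step is a dual form of the optimality theorem of Moussa (2020). A direct proof is given because its ingredients are needed in Appendix D. The use of a sign-alternating inverse is familiar from interval analysis (Rohn, 1989).

Let $E$ be the matrix with $E_{ji}=e_{t_j^*}(x_i)$, $0\le i,j\le m$, and let $\Sigma=\operatorname{diag}\{(-1)^i\}$. Cauchy's determinant formula is
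$$\det\left(\frac1{1-s_j+s_jy_i}\right)=\frac{\prod_{i<j}(y_j-y_i)(s_i-s_j)}{\prod_{i,j}(1-s_j+s_jy_i)}. \tag{A-11}$$
It shows that all minors of $E$ are positive. Thus $\Sigma E^{-1}\Sigma=|E^{-1}|$, and this matrix has positive entries. Here absolute values and inequalities are taken entry by entry.

Put $v_i=\omega(x_i)/\{x_i\prod_{j\ne i}|x_i-x_j|\}>0$. An $m$th divided difference annihilates polynomials of degree less than $m$, so $\sum_i(-1)^iv_if(x_i)=0$ for all $f\in\mathcal S$. Apply this to (A-10) at each $t_j^*$. Properties 2 and 3 give $E\Sigma v=Z\,\Sigma Ev$, that is,
$$v=Z\,|E^{-1}|\,Ev.$$

For any $m$ summaries there is a non-zero vector $c=(c_0,\ldots,c_m)^{\top}$ with $\sum_ic_i\phi(x_i)=0$. Scale it so that $\max_i|c_i|/v_i=1$. If $|Ec|<ZE|c|$ held in every entry, then
$$|c|\le|E^{-1}|\,|Ec|<Z\,|E^{-1}|\,E|c|\le v,$$
contradicting the scaling. So $|Ec|_j\ge Z(E|c|)_j$ for some $j$.

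Let $\mu$ and $\nu$ put masses $\max(c_i,0)$ and $\max(-c_i,0)$ at $x_i$. Then $\mu(\phi)=\nu(\phi)$. After changing the sign of $c$ if necessary, for some $t=t_j^*$,
$$\mu(e_t)-\nu(e_t)\ge Z\{\mu(e_t)+\nu(e_t)\}>0. \tag{A-12}$$
The Lemma gives $\mathcal A(\phi)\ge A_m$, which completes the proof of Result 3.

Finally, let $T\ge m+3$. Take $G$ diagonal, with entries $t_0^*,\ldots,t_m^*$ in periods $2,\ldots,m+2$ and zero elsewhere, and take $H=I_T-G$. For each of these periods there are two adjacent sequences that differ only in that period. Using them in place of sequences 1 and $S$ turns (A-3) into (A-2) at the corresponding $t_j^*$. By (A-12), this one model forces ambiguity at least $A_m$ for every $\phi$. ∎

## Appendix D: proof of Result 4

### Two balanced allocations

Take $c,\mu,\nu$ from Appendix C. Since $x$ is one of the summaries, $\mu(x)=\nu(x)=n>0$, say. Put
$$s_\ell=\frac{z_\ell^2-(S^2-1)/12}{(S-1)(S-2)/6}.$$
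The $s_\ell$ are symmetric and sum to zero, and $|s_\ell|\le1$ for $S\ge4$. The formulae for sums of squares and fourth powers give
$$\sum_\ell s_\ell z_\ell^2=S(S+1)(S+2)/30.$$

Let $d_\pm$ assign $\frac12(1\pm s_\ell)\mu+\frac12(1\mp s_\ell)\nu$ to sequence $\ell$. These allocations use the same clusters, and every sequence has totals $\mu(\phi)$.

### The Hussey–Hughes model

Let $\bar n=\frac12\{\mu(xg)+\nu(xg)\}\le n$ and $\Delta=\frac12\{\mu(xg)-\nu(xg)\}$. By symmetry the minimum in (4) is at zero, and so
$$\sigma^2\mathcal I(d_\pm)=\frac{n(S-1)(S+2)+\bar nS(S-1)}{12}\pm\frac{S(S+2)}{30}\Delta.$$
The first term is at most $n(S^2-1)/6$. Hence the larger precision exceeds the smaller by a factor of at least
$$1+\frac{2|\Delta|}{5n}. \tag{A-13}$$
It remains to choose $\lambda$ so that $|\Delta|/n$ is large enough.

By property 1, $r$ has a partial fraction expansion
$$r(x)=\alpha_0+\sum_{k=1}^m\alpha_k\frac{h_k}{h_k+x}.$$
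Consider interpolation at $x_0,\ldots,x_m$ by functions of this form. Up to positive scaling and the order of its columns, the interpolation matrix is of the type in (A-11). Each row of its inverse therefore alternates in sign. Since $r(x_i)=(-1)^i$, the interpolant of the values $\operatorname{sign}(c_i)$ has coefficients $\alpha_k'$ with $|\alpha_k'|\le|\alpha_k|$.

Write $\Delta_k$ for the value of $\Delta$ when $\lambda=Th_k$, so that $g(x)=h_k/(h_k+x)$. Using $\sum c_ix_i=0$,
$$2n=\sum_i|c_i|x_i=2\sum_{k=1}^m\alpha_k'\Delta_k\le2\max_k|\Delta_k|\sum_{k=1}^m|\alpha_k|. \tag{A-14}$$

To evaluate $\alpha_k$, note that $|\psi'(u_k)|=Z\gamma$ and
$$\frac d{du}\log(a\operatorname{sc}^2u)=\frac{2\operatorname{dn}u}{\operatorname{sn}u\operatorname{cn}u}=\frac2{\operatorname{sn}u\,\operatorname{sn}(L-u)}.$$
Taking the residue of $r$ at $-h_k$ in (A-9) gives
$$|\alpha_k|=\frac2{Z\gamma\operatorname{sn}u_k\,\operatorname{sn}(L-u_k)}.$$
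The function $\operatorname{sn}$ is concave on $[0,L]$, so $\operatorname{sn}u\ge u/L$ there. It follows that
$$\sum_{k=1}^m\frac1{\operatorname{sn}u_k\,\operatorname{sn}(L-u_k)}\le\sum_{k=1}^m\frac{L^2}{u_k(L-u_k)}=4m\sum_{k=1}^m\frac1{2k-1}\le2m(2+\log m).$$
Also $\gamma\ge m\pi/L$, because $L_1\ge\pi/2$, and $L\le\frac12(\pi+\log\kappa)$ by DLMF (19.9.1). Therefore
$$\sum_{k=1}^m|\alpha_k|\le2Z^{-1}(1+\pi^{-1}\log\kappa)(2+\log m).$$
Combining this with (A-13) and (A-14) gives (9).

### The exponential decay model

Take $t$ from (A-12), and consider first the limiting model $V(x)^{-1}=e_t(x)I_T$. Under $d_\pm$, the total of $e_t$ on sequence $\ell$ is proportional to $1\pm\eta s_\ell$, where $Z\le\eta\le1$.

Let $\Xi$ have entries $\frac12|\ell-\ell'|$. By (2), and up to a common positive factor, $\mathcal I(d_\pm)$ equals
$$(1_S\pm\eta s)^{\top}\Xi(1_S\pm\eta s)=\frac{S(S^2-1)}6\pm\eta\,\frac{S(S+1)(S+2)}{30}+\eta^2s^{\top}\Xi s.$$
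This uses $(\Xi1_S)_\ell=\frac12z_\ell^2+\frac18(S^2-1)$. Since the $s_\ell$ sum to zero, $s^{\top}\Xi s=-\sum_j(\sum_{\ell\le j}s_\ell)^2\le0$. The ratio of the precisions is therefore at least
$$1+\frac{2\eta(S+2)}{5(S-1)}>1+\frac25Z.$$
The inequality is strict, so by continuity it persists in a nearby exponential decay model with $\varrho>0$ and $\tau^2,\sigma^2>0$. ∎
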